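\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Proposition}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{asspt}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Unanimity and Veto in Social Learning with Imperfect Private Signal Structures: A Conservation Law and a Sharp Memory Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents with imperfect private signal structures may each learn the real state in isolation and still fail to learn it once they average their beliefs. This paper asks which rules avoid this failure, and what more is needed to overrule one agent who would be wrong alone.
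First, we consider all strictly monotone, degree-one homogeneous pooling rules on a finite strongly connected network, with signals that may be correlated across agents. Individual learning always implies social learning if and only if the rule conserves a weighted geometric mean of the beliefs. Such a conservation law gives every agent a veto.
We then allow any rule in which, near certainty, signals more than $n$ periods old affect the current belief revision by $O(e^{-\kappa(n)})$. Take two states, at least three agents with informative and independent signals, and $\kappa(n)/\sqrt n$ eventually nondecreasing. A rule of this kind that learns exponentially fast whenever all agents but at most one would learn alone exists if and only if $\sum_n\sqrt{\kappa(n)}/n^{3/2}<\infty$. If the series converges, the network can follow any voting function of its members' individual conclusions. If it diverges, the only monotone voting functions it can follow are constant or dictatorial.
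\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{eople} consult one another because they expect a group to be more reliable than its members. This expectation has two modest forms. If every member would find the truth alone, the group should find it. If every member but one would find it alone, the group should overrule the exception.

In the non-Bayesian model of \cite{jmst}, each agent repeatedly averages a Bayesian update of its own belief with the beliefs of its neighbors. The agents there have correct models of their signals. Liu, Yan, Cheng and Zhao \cite{liu} removed this assumption. They call an agent positive if its imperfect model still leads it to the real state in isolation, and negative if it leads elsewhere. They found that a network of positive agents can stay uncertain forever, and remarked that log-linear pooling does not have this defect. Their simulations also show a small negative minority blocking a large majority. As a remedy, they propose that agents adjust their weights and signal structures under social pressure.

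These observations concern two particular rules. They leave open whether the failures are accidents of averaging or limits of social learning itself. We study both expectations over whole classes of rules on finite strongly connected networks. Throughout, learning means almost sure convergence at an exponential rate. Our contributions are the following.

1. Consider strictly monotone, degree-one homogeneous pooling rules, with signals possibly correlated across agents. Positive agents always learn together if and only if the rule conserves a weighted geometric mean (Proposition~\ref{P:cons}). For rules that absorb extreme disagreement in sublinear time, the equivalence also holds with independent signals. Weighted geometric means are the only pooling functions that pass this test on every network, and every rule that passes it gives each agent a veto (Proposition~\ref{P:log}).

2. We drop monotonicity and homogeneity, and assume only that near certainty the influence of old signals on belief revisions decays like $e^{-\kappa(n)}$, with $\kappa(n)/\sqrt n$ eventually nondecreasing. Suppose that there are two states, that signals are informative and independent, and that the series
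\begin{equation}\label{eq:series}
\sum_{n\ge1}\frac{\sqrt{\kappa(n)}}{n^{3/2}}
\end{equation}
diverges. Then no such rule meets both expectations (Proposition~\ref{P:fast}). This covers the rule of \cite{jmst,liu}, also when it is continuously adjusted to current disagreement (Proposition~\ref{P:examples}).

3. The series is the exact obstruction. If it converges, then for independent signals and any finite state set, a rule with this decay can follow the majority, or any other voting function (Propositions~\ref{P:slow} and~\ref{P:threshold}). Thus a memory that fades like $e^{-n/\log^2n}$ is too short, while $e^{-n/\log^{2+\epsilon}n}$ is long enough.

Section~\ref{sec:practice} discusses what these results mean for adjustment strategies, and what they do not say.

\section{Related Literature}

An isolated Bayesian with a misspecified model learns the state closest to the truth in relative entropy \cite{berk}. Under log-linear pooling a network learns the minimizer of a weighted sum of these entropies \cite{nedic}; see \cite{wu} for continuous states. Linear updating under misspecification is studied in \cite{liu} for networks and in \cite{bfr} for one agent. Proposition~\ref{P:cons} is a converse to the log-linear results. None of our proofs relies on the propositions of \cite{liu}.

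Molavi, Tahbaz-Salehi and Jadbabaie \cite{mtj} derive log-linear pooling from axioms on a single aggregation step, and study homogeneous pooling rules for correctly specified agents. Heterogeneous and time-varying rules are treated in \cite{oukaci}, and iterations of monotone translation-invariant maps in \cite{ccl}. Another one-step characterization of geometric pooling is in \cite{genest}. Our requirement concerns only the long-run outcome. The result is a dynamic relative of Harsanyi's theorem \cite{harsanyi} that the Pareto principle forces linear aggregation of expected utilities. Its sufficiency half uses an argument of Crandall and Tartar \cite{ct}.

Rules that resist faulty agents appear in \cite{mitra}, where each agent keeps a separate private belief that is never discounted. In distributed optimization, \cite{karimireddy} shows that median-type aggregators are biased by skewed noise and that robustness to adversaries requires some use of history. We determine how fast history may be discounted in social learning.

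For rules with a finite window, the last step in the proof of Proposition~\ref{P:fast} is a relative of the and/or theorem of Minsky and Papert \cite{mp}. The link between exponential tails and analytic dependence on the signal distribution is due to Nacu and Peres \cite{np} in the setting of coin simulation. Our proofs combine their complex-variable idea with the Denjoy--Carleman theorem \cite{hormander}, Ingham's infinite convolutions \cite{ingham}, and the Poisson estimator of an exponential \cite{beskos}. We are not aware of an earlier appearance of the threshold \eqref{eq:series} in either learning or simulation.

\section{Model, Assumptions and Main Questions}

The agents are $V=\{1,\dots,N\}$ with $N\ge2$. Agent $i$ observes a set $\mathcal N_i$ of neighbors, and its \emph{sources} are $\mathcal N_i\cup\{i\}$. We write $\one$ for the all-ones vector, $e_i$ for the unit vectors, $\|y\|$ for the maximum norm, and $\osc y=\max y-\min y$. The letters $c,C$ denote positive constants that may change from line to line.

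\begin{asspt}
The network is strongly connected.
\end{asspt}

\subsection{World and Private Signal Structures}

The states are $\Theta=\{\theta_1,\dots,\theta_M\}$, and $\theta_r$ is the real one. At each time $t\ge1$ agent $i$ receives a signal $\omega_{i,t}$ from a finite set $S_i$ with $|S_i|\ge2$. Its distribution $g_i$ is the world signal structure. The agent believes that under $\theta_m$ the distribution is $\ell_i^m$. The matrix $L_i=[\ell_i^1,\dots,\ell_i^M]$ is its private signal structure, and $\mu_{i,t}$ is its belief. No relation between $g_i$ and $\ell_i^r$ is assumed.

\begin{asspt}
The signal profiles $\omega_t=(\omega_{i,t})_{i\in V}$ are i.i.d.\ over time. All entries of $g_i$, $L_i$ and $\mu_{i,0}$ are positive.
\end{asspt}

As in \cite{jmst}, Section~\ref{sec:positive} allows the signals of one period to be correlated across agents. Section~\ref{sec:negative} takes them to be independent.

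\subsection{Verdicts and Successful Learning}

The \emph{verdict} of agent $i$ is the state $\theta_m$ that minimizes the relative entropy $D(g_i\|\ell_i^m)$. As in \cite{liu}, we require nothing when there is a tie. By the strong law of large numbers, an isolated Bayesian converges to its verdict exponentially fast. The agent is \emph{positive} if its verdict is $\theta_r$, and \emph{negative} if it is another state.

\begin{defn}
The network \textbf{learns} $\theta$ if, almost surely, $\limsup_t t^{-1}\log(1-\mu_{i,t}(\theta))<0$ for every $i$.
\end{defn}

The \emph{binary case} has two states and two signals per agent.

\subsection{Pooling Rules}

A \emph{pooling rule} gives each agent a function $\psi_i:(0,\infty)^N\to(0,\infty)$ that depends only on its sources, is strictly increasing in each of them, is homogeneous of degree one, and satisfies $\psi_i(\one)=1$. No smoothness is assumed. Beliefs follow
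\begin{equation}\label{eq:pool}
\mu_{i,t+1}(\theta_m)\propto\ell_i^m(\omega_{i,t+1})\,\psi_i\big(\mu_t(\theta_m)\big),
\end{equation}
where $\mu_t(\theta_m)$ is the vector of all agents' beliefs on $\theta_m$. If agents instead update first and then pool the updated beliefs, the updated beliefs obey \eqref{eq:pool}, so that order is covered too.

Let $A=[a_{ij}]$ be a stochastic matrix with $a_{ij}>0$ exactly when $j$ is a source of $i$. The power means $\psi_i(x)=(\sum_ja_{ij}x_j^{\alpha_i})^{1/\alpha_i}$ are pooling rules. The limit $\alpha_i=0$ is the log-linear rule $\psi_i(x)=\prod_jx_j^{a_{ij}}$.

Put $F_i(y)=\log\psi_i(e^{y_1},\dots,e^{y_N})$, and let $F^n$ be the $n$-th iterate of $F$.

\begin{defn}
A pooling rule is \textbf{responsive} if there are integers $n(R)=o(R)$ such that $\osc F^{n(R)}(-Re_i)=o(R)$ as $R\to\infty$, for every $i$.
\end{defn}

Power means with a common exponent $\alpha$ are responsive. If $\alpha\ne0$, then $\osc F^N$ is bounded because $A^N$ is positive. If $\alpha=0$, the oscillation decays geometrically.

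\subsection{Rules That Forget}

The rule of \cite{jmst,liu} is
\begin{equation}\label{eq:linear}
\begin{split}
\mu_{i,t+1}(\theta_m)={}&a_{ii}\frac{\mu_{i,t}(\theta_m)\ell_i^m(\omega_{i,t+1})}{\sum_{m'}\mu_{i,t}(\theta_{m'})\ell_i^{m'}(\omega_{i,t+1})}\\
&+\sum_{j\in\mathcal N_i}a_{ij}\mu_{j,t}(\theta_m).
\end{split}
\end{equation}
It mixes updated and old beliefs, so it is not of the form \eqref{eq:pool}. It belongs to the following class, which has no restriction on functional form.

Fix the network, $\Theta$ and the private signal structures. A \emph{learning rule} makes each $\mu_{i,t}$ a positive belief that is a function of the signals that can have reached agent $i$ by time $t$, traveling one link per period. The rule may not depend on the $g_i$.

Let $\kappa(1),\kappa(2),\dots$ be positive, nondecreasing and unbounded. A \emph{history} is a sequence $s=(s_1,s_2,\dots)$ of signal profiles, latest first. A real function $G$ of histories is \emph{$\kappa$-fading} if
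$$|G(s)-G(s')|\le Ce^{-\kappa(n)}$$
whenever $s$ and $s'$ agree in their first $n$ entries. We write $G_t=G(\omega_t,\omega_{t-1},\dots)$, with a fixed dummy profile at times $t\le0$.

\begin{defn}\label{D:forget}
A learning rule \textbf{forgets at rate $\kappa$} if for every agent $j$ and all states $\theta\ne\theta'$ there is a $\kappa$-fading $G$ with the following property. Let $y_t=\log[\mu_{j,t}(\theta)/\mu_{j,t}(\theta')]$. For each $\epsilon>0$ there are $\delta>0$ and $K$ such that, along every signal sequence,
\begin{equation}\label{eq:forget}
\Big|y_{t+n}-y_t-\sum_{u=t+1}^{t+n}G_u\Big|\le K+\epsilon n
\end{equation}
whenever $\mu_{j,u}(\theta)\ge1-\delta$ for $t\le u<t+n$.
\end{defn}

The belief itself may accumulate evidence forever. What fades is the influence of old signals on how the belief is revised. Away from certainty the rule is unrestricted.

\subsection{Main Questions}

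\begin{question}\label{Q1}
Under which pooling rules does a network of positive agents always learn the real state?
\end{question}

\begin{question}\label{Q2}
How fast may a rule forget if the network is to learn the real state whenever at most one agent is negative?
\end{question}

\section{Social Learning of Positive Agents}\label{sec:positive}

\subsection{A Conservation Law}

\begin{defn}
A pooling rule is \textbf{faithful} if the network learns $\theta_r$ whenever all agents are positive, for all finite state sets, signal structures and initial beliefs.
\end{defn}

The next proposition answers Question~\ref{Q1}.

\begin{theorem}\label{P:cons}
A pooling rule is faithful if and only if there is a probability vector $v$ with positive entries such that
\begin{equation}\label{eq:cons}
\prod_{i=1}^N\psi_i(x)^{v_i}=\prod_{i=1}^Nx_i^{v_i}\quad\text{for all }x\in(0,\infty)^N.
\end{equation}
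If no such $v$ exists, there is a two-state example in which all agents are positive and, with positive probability, beliefs do not converge to $\theta_r$. If the rule is also responsive, the example can be chosen in the binary case with independent signals.

Proof: \textnormal{See appendix.}
\end{theorem}

The idea for independent signals is as follows. Each agent usually sees one fixed signal, and these signals hold the network at a prescribed pattern of disagreement. Rare strong signals then cancel each agent's drift. They almost never come close together in time, so their effects add. The drift produced by the pattern must therefore be a linear function of the individual drifts, and this is \eqref{eq:cons}.

Faithful rules need not be log-linear. If one of two agents takes the arithmetic mean and the other the harmonic mean, both with equal weights, then $\psi_1\psi_2=x_1x_2$. On an undirected network one may take $F_i(y)=y_i+\sum_{j\in\mathcal N_i}\varphi(y_j-y_i)$, with $\varphi$ odd, strictly increasing and of small Lipschitz constant. In both examples the nonlinearities of different agents cancel.

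\subsection{Log-Linear Pooling and the Veto}

\begin{theorem}\label{P:log}
\begin{enumerate}[label=\alph*)]
\item Power means whose exponents are all nonnegative, or all nonpositive, are faithful only if every exponent is zero.
\item If no two agents have two sources in common, only log-linear rules are faithful. A pooling function of $q\ge2$ sources that is faithful on every strongly connected network in which all agents use it is a weighted geometric mean.
\item Under a faithful rule, the network can learn only a minimizer of $\sum_iv_iD(g_i\|\ell_i^m)$. Whatever the signal structures of the others, each agent has a private signal structure that prevents the learning of $\theta_r$.
\end{enumerate}

Proof: \textnormal{See appendix.}
\end{theorem}

Hence no pooling rule meets both expectations of the introduction, and we turn to general rules.

\section{Social Learning with a Negative Agent}\label{sec:negative}

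In this section signals are independent across agents. A \emph{world} is a profile $g=(g_1,\dots,g_N)$, and it is \emph{generic} if every agent has a verdict. With two states, we call the signals \emph{informative} if $\ell_i^1\ne\ell_i^2$ for every $i$.

\begin{defn}
A rule \textbf{tolerates one negative agent} if the network learns $\theta$ in every generic world in which all agents but at most one have verdict $\theta$. It \textbf{implements} a voting function $W:\Theta^N\to\Theta$ if, in every generic world, the network learns the value of $W$ at the profile of verdicts.
\end{defn}

\subsection{Fast Forgetting}

The familiar rules forget exponentially fast.

\begin{theorem}\label{P:examples}
Log-linear pooling and rule \eqref{eq:linear} forget at rate $cn$ for some $c>0$. This remains true for \eqref{eq:linear} if the weights on sources and the likelihoods are adjusted as continuous functions of the current relative entropies between neighbors' beliefs, and stay bounded away from zero.

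Proof: \textnormal{See appendix.}
\end{theorem}

For two states, code the verdicts $\theta_1,\theta_2$ as $\sigma_i=+1,-1$. A \emph{parity function} has the form $W(\sigma)=\pm\prod_{i\in T}\sigma_i$ with $T\subseteq V$.

\begin{theorem}\label{P:fast}
Suppose that there are two states, the signals are informative, $\kappa(n)/\sqrt n$ is eventually nondecreasing, and \eqref{eq:series} diverges. Consider any rule that forgets at rate $\kappa$.
\begin{enumerate}[label=\alph*)]
\item If the network learns the common verdict in every unanimous world, then there is a generic world in which all agents but one have verdict $\theta_1$ and, almost surely, some agent's belief does not converge to $\theta_1$.
\item If the rule implements $W$, then $W$ is a parity function. In particular, a monotone $W$ is constant or dictatorial.
\end{enumerate}

Proof: \textnormal{See appendix.}
\end{theorem}

No strong signals are involved here, since the private signal structures are arbitrary and fixed in advance. Part b) is exact. Every parity function can be implemented at every rate, by adding $\pm\prod_{i\in T}\log(\ell_i^1/\ell_i^2)(\omega_{i,t-N})$ to the log-odds at time $t$.

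\subsection{Slow Forgetting}

\begin{theorem}\label{P:slow}
Suppose that \eqref{eq:series} converges. For any finite state set, any private signal structures and any voting function $W$, some rule that forgets at rate $\kappa$ implements $W$.

Proof: \textnormal{See appendix.}
\end{theorem}

With plurality voting, this rule learns $\theta_r$ in every generic world where fewer than half of the agents are negative. Combining Propositions~\ref{P:fast} and~\ref{P:slow} answers Question~\ref{Q2}.

\begin{theorem}\label{P:threshold}
Suppose that $N\ge3$, there are two states, the signals are informative, and $\kappa(n)/\sqrt n$ is eventually nondecreasing. A rule that forgets at rate $\kappa$ and tolerates one negative agent exists if and only if
$$\sum_{n\ge1}\frac{\sqrt{\kappa(n)}}{n^{3/2}}<\infty .$$
\end{theorem}

For $\kappa(n)=n/\log^{a}(n+1)$ the condition is $a>2$. The threshold does not depend on the network, its size or the signal structures. Overruling one agent among a million needs the same order of memory as following an arbitrary voting function.

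\section{Consideration in Social Practice}\label{sec:practice}

\subsection{Fragility and Adjustment Strategies}

The failure of positive agents observed in \cite{liu} is not special to arithmetic averaging. It occurs under every pooling rule that violates the identity \eqref{eq:cons}. Agents who must choose a common pooling function without knowing the network can rule it out only by using a geometric mean.

The strategies proposed in \cite{liu} ask agents to become more conservative and less self-reliant under social pressure. They can help in particular worlds. By Propositions~\ref{P:examples} and~\ref{P:fast}, however, bounded continuous reactions to the current pressure cannot give a guarantee against one negative agent. A guarantee requires a longer record. By Proposition~\ref{P:slow}, that record may still be discounted almost exponentially.

\subsection{Limits of the Results}

The worlds found in Proposition~\ref{P:fast} are close to ties, so the agents would learn slowly alone. This is unavoidable. If all verdicts hold with a known margin, the majority of the empirical verdicts over a long finite window already has a mean of the right sign. The threshold concerns guarantees that need no such margin.

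The rule of Proposition~\ref{P:slow} shows what is possible and is not meant as a description of behavior. It relays signals through the network, it depends slightly on the entire past, and its learning rate is very small near ties.

\section{Conclusion}

Among strictly monotone homogeneous pooling rules, with correlated signals allowed, individual learning implies social learning exactly when a weighted geometric mean is conserved. Each agent then holds a veto. For two states, independent informative signals and regular rates of forgetting, the series \eqref{eq:series} decides whether a more general rule can remove the veto.

Two cases remain open. We do not know whether \eqref{eq:cons} is necessary when the rule is not responsive and only independent signals are allowed. We also have not classified the voting functions that fast-forgetting rules implement with three or more states.

\section*{Appendix: Proofs}

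We begin with two lemmas on pooling rules and prove Propositions~\ref{P:cons}--\ref{P:examples}. Two further lemmas give Proposition~\ref{P:fast}, and a last one gives Proposition~\ref{P:slow}.

\subsection{Auxiliary lemmas for pooling rules}

The map $F$ is monotone, $F(0)=0$, and $F(y+a\one)=F(y)+a\one$ for real $a$. Hence $\|F(y)-F(y')\|\le\|y-y'\|$ and $\min y\le F_i(y)\le\max y$. Condition \eqref{eq:cons} reads $v\cdot F(y)=v\cdot y$.

\begin{lemma}\label{L:consensus}
Every $F^N(e_j)$ has positive entries. There is a continuous function $\Phi$ such that $F^n(y)\to\Phi(y)\one$ for every $y$.
\end{lemma}

\begin{proof}
By strict monotonicity, $F_i(y)>\min y$ as soon as one source of $i$ exceeds $\min y$. Each agent is its own source and the network is strongly connected. So for nonconstant $y$ we get $\min F^N(y)>\min y$, and likewise $\max F^N(y)<\max y$. This proves the first claim.

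The orbit of $y$ is bounded, and $\max F^n(y)$ decreases to a limit $\Phi(y)$. Any limit point $y^*$ has $\max y^*=\max F^N(y^*)=\Phi(y)$, so it equals $\Phi(y)\one$. Finally, $\Phi$ is $1$-Lipschitz because $F$ is.
\end{proof}

Let $\xi$ be a random vector with finitely many values, and let $\xi_t$ be independent copies. Put $Y_0=0$ and $Y_t=F(Y_{t-1})+\xi_t$. Since $(\min Y_t)\one\le Y_t\le(\max Y_t)\one$, the process $\max Y_t$ is subadditive and $\min Y_t$ is superadditive. By Kingman's theorem \cite{kingman}, $\max Y_t/t$ converges almost surely and in mean to a constant $\lambda(\xi)$, and for every $T$
\begin{equation}\label{eq:block}
\E\min Y_T\le T\lambda(\xi)\le\E\max Y_T .
\end{equation}
Changing $\xi$ by at most $\delta$ in norm changes $\lambda(\xi)$ by at most $\delta$.

\begin{lemma}\label{L:bad}
Suppose that $\E\xi=0$ and $\lambda(\xi)\ne0$. Then there is a two-state example in which all agents are positive and, with positive probability, beliefs do not converge to $\theta_r$. If the entries of $\xi$ are independent and two-valued, the example is binary with independent signals.
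\end{lemma}

\begin{proof}
Let $\delta>0$ be small. Replace each entry of $\xi$ that is identically zero by an independent fair choice of $\pm2\delta$. Then subtract $\delta\sgn\lambda(\xi)$ from all entries. For the new $\xi$, each entry takes both signs, $\lambda=\lambda(\xi)$ has kept its sign, and every $\E\xi_i$ has the opposite sign.

Let $\xi_i$ be the signal of agent $i$. Since it takes both signs, there is a positive probability vector $\ell_i^1$ with $\sum_s\ell_i^1(s)e^s=1$. Put $\ell_i^2(s)=\ell_i^1(s)e^s$. Every verdict is $\theta_1$ if $\lambda>0$, and $\theta_2$ if $\lambda<0$. Declare that state real.

By \eqref{eq:pool}, the vector $y_t=\log\mu_t(\theta_2)$ satisfies $y_{t+1}=F(y_t)+\xi_{t+1}-\eta_t$, where
$$\eta_{i,t}=\log\big[\psi_i(\mu_t(\theta_1))+e^{\xi_{i,t+1}}\psi_i(\mu_t(\theta_2))\big].$$
This error tends to zero uniformly as $\max y_t\to-\infty$.

Let $\lambda>0$. On the event that beliefs converge to $\theta_1$ we have $\eta_t\to0$, so $\|y_t-Y_t\|=o(t)$. As $y_t\le0$ and $\max Y_t/t\to\lambda$, this event has probability zero.

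Let $\lambda<0$. Choose $K>0$ so large that $\max y_t\le-K$ implies $\|\eta_t\|\le|\lambda|/4$, and that with positive probability $\max Y_t\le K-|\lambda|t/2$ for all $t$. Start from $y_0=-2K\one$. On that event, induction gives $\|y_t-y_0-Y_t\|\le|\lambda|t/4$ and $\max y_t\le-K-|\lambda|t/4$. So beliefs converge to the wrong state $\theta_1$.
\end{proof}

\subsection{Proof of Proposition \ref{P:cons}}

\begin{proof}
\emph{Sufficiency.} Take vectors $y,y'$, and put $x=y-y'$ and $x'=F(y)-F(y')$. For real $a$, let $w=y'+a\one$. The vector $w+(x-a\one)_+$ dominates both $y$ and $w$. Therefore
$$(x'-a\one)_+\le F\big(w+(x-a\one)_+\big)-F(w).$$
Conservation gives $\sum_iv_i(x_i'-a)_+\le\sum_iv_i(x_i-a)_+$. For $\beta>0$, integrate this against $\beta^2e^{\beta a}\,da$ to get
$$\sum_iv_ie^{\beta x_i'}\le\sum_iv_ie^{\beta x_i}.$$

Fix $m\ne r$ and let $Z_t=\sum_iv_i[\mu_{i,t}(\theta_m)/\mu_{i,t}(\theta_r)]^\beta$. Apply the last inequality with $y=\log\mu_t(\theta_m)$ and $y'=\log\mu_t(\theta_r)$. Then \eqref{eq:pool} gives $\E Z_{t+1}\le\rho\,\E Z_t$, where
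$$\rho=\max_i\sum_sg_i(s)\big[\ell_i^m(s)/\ell_i^r(s)\big]^\beta .$$
Each sum equals $1$ at $\beta=0$ and has a negative derivative there, because the agent is positive. So $\rho<1$ for small $\beta$. Then $\sum_t\rho^{-t/2}Z_t<\infty$ almost surely, and the network learns $\theta_r$.

\emph{Necessity.} Suppose that there is no two-state counterexample. By Lemma~\ref{L:bad}, $\lambda(\xi)=0$ whenever $\E\xi=0$. Let $X$ have finitely many values and mean zero. Let $\xi$ be a draw of $X$, called a shock, with probability $\epsilon$, and let $\xi=0$ otherwise.

Put $T=\lceil\epsilon^{-1/2}\rceil$, and let $J$ be the number of shocks up to time $T$. If $J=0$, then $Y_T=0$. If the only shock comes at time $u$, then $Y_T=F^{T-u}(X)$. Also $\|Y_T\|\le CJ$ and $\E[J;J\ge2]\le(\epsilon T)^2$. By Lemma~\ref{L:consensus}, both outer terms of \eqref{eq:block} equal $\epsilon T(\E\Phi(X)+o(1))$ as $\epsilon\to0$. Hence $\E\Phi(X)=0$.

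Take $X$ uniform on the list $(x,-x)$, and then on $(x,x',-x-x')$. This shows that $\Phi$ is additive. It is continuous, so $\Phi(y)=v\cdot y$ for some $v$. From $\Phi\circ F=\Phi$ and $\Phi(\one)=1$ we get \eqref{eq:cons} and $\sum_iv_i=1$. Finally, $v_j=\Phi(e_j)\ge\min F^N(e_j)>0$.

\emph{Independent binary signals.} Let the rule be responsive, and suppose that there is no binary counterexample with independent signals. The entries of $F^{n(R)}(-Re_i)/R$ lie in $[-1,0]$. So there are a vector $v\in[0,1]^N$ and a sequence $R\to\infty$ along which
\begin{equation}\label{eq:kick}
F^{n}(-Re_i)=-v_iR\,\one+o(R)
\end{equation}
for every $i$, uniformly in $n\ge n(R)$.

Fix $z\in\mathbb R^N$, and take $a$ so large that $b=z-F(z)+a\one$ has positive entries. Independently over $i$, let $\xi_i=b_i-R$, called a shock, with probability $b_i/R$, and let $\xi_i=b_i$ otherwise. Then $\E\xi=0$, so $\lambda(\xi)=0$ by Lemma~\ref{L:bad}.

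Choose $T\to\infty$ with $n(R)=o(T)$ and $T=o(R)$. With $J$ the number of shocks up to time $T$, we have $\|Y_T\|\le T\|b\|+RJ$. There are three cases.
\begin{itemize}
\item With probability $1-o(1)$ there is no shock. The map $y\mapsto F(y)+b$ is nonexpansive, and its $T$-th iterate sends $z$ to $z+aT\one$. So $Y_T=aT\one+O(1)$.
\item With probability $(1+o(1))b_iT/R$ the only shock hits agent $i$, at a time $u\le T-n(R)$. Then $Y_T$ is within $T\|b\|$ of $F^{T-u}(-Re_i)$. By \eqref{eq:kick}, $Y_T=-v_iR\one+o(R)$.
\item A single later shock has probability $O(n(R)/R)$, and $\E[J;J\ge2]=O(T^2/R^2)$. These events contribute $O(n(R)+T^2/R)=o(T)$ to $\E\|Y_T\|$.
\end{itemize}
Both outer terms of \eqref{eq:block} are therefore $T(a-v\cdot b+o(1))$. Hence
$$a=v\cdot(z-F(z))+a\sum_iv_i$$
for all large $a$. The vector $v$ depends on neither $z$ nor $a$. So $\sum_iv_i=1$ and $v\cdot F(z)=v\cdot z$ for all $z$. Finally, $v_j=v\cdot F^N(e_j)>0$.
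\end{proof}

\subsection{Proof of Proposition \ref{P:log}}

\begin{proof}
a) The $F_i$ are all convex or all concave. If a combination of them with positive weights is linear, each is affine. Every agent has at least two sources, so this forces $\alpha_i=0$.

b) For $j\ne k$, at most one $F_i$ depends on both $y_j$ and $y_k$. Take the mixed difference of $v\cdot F(y)=v\cdot y$ in these two variables. It follows that all mixed differences of each $F_i$ vanish, so $F_i(y)=\sum_jf_{ij}(y_j)$. Since $\sum_j[f_{ij}(y_j+a)-f_{ij}(y_j)]=a$, each bracket is independent of $y_j$. By continuity $f_{ij}$ is affine, and the rule is log-linear.

For the second claim, take $N>2^q$ and give agent $i$ the sources $i+2^p-1$ modulo $N$, for $0\le p<q$. This network is strongly connected. The differences $2^p-2^{p'}$ with $p\ne p'$ are distinct modulo $N$, so no two agents share two sources.

c) By \eqref{eq:cons}, $\sum_iv_i\log[\mu_{i,t}(\theta_{m'})/\mu_{i,t}(\theta_m)]$ is a random walk with drift $\sum_iv_i[D(g_i\|\ell_i^m)-D(g_i\|\ell_i^{m'})]$. If the drift is positive, $\theta_m$ is not learned. For $m=r$, any agent $k$ makes it positive by having $\ell_k^{m'}=g_k$ and one entry of $\ell_k^r$ small enough.
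\end{proof}

\subsection{Proof of Proposition \ref{P:examples}}

\begin{proof}
Let $\theta=\theta_a$ and $\theta'=\theta_b$. Under log-linear pooling the agents' log-odds differ by a bounded amount. So we may take $G_t=\sum_iv_i\log(\ell_i^a/\ell_i^b)(\omega_{i,t})$, where $v$ is the stationary distribution of $A$.

Under \eqref{eq:linear}, each vector $\mu_t(\theta_m)$ is multiplied at every step by a matrix that lies entrywise between $cA$ and $CA$. As $A^N$ is positive, the ratios $\mu_{i,t}(\theta_m)/\mu_{j,t}(\theta_m)$ are uniformly bounded. If $\mu_{j,t}(\theta)\ge1-\delta$, all agents therefore give $\theta$ probability $1-O(\delta)$, and the relative entropies between them are $O(\delta)$. For small $\delta$, the matrix acting on $\mu_t(\theta')$ then equals $Q(\omega_{t+1})$ up to entrywise factors in $[e^{-\epsilon},e^\epsilon]$. Here $Q$ has off-diagonal entries $a_{ij}$ and diagonal entries $a_{ii}\ell_i^b/\ell_i^a$, all taken at zero disagreement.

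Any product of $N$ matrices $Q$ is positive, so it strictly contracts Hilbert's projective metric \cite{birkhoff}. There are finitely many such products. Hence $Q(s_1)\cdots Q(s_n)\one$, normalized to sum to one, converges to a vector $\pi(s)$, exponentially fast and uniformly in $s$. The entries of $\pi$ are bounded below.

The function $G(s)=-\log[\one\cdot Q(s_1)\pi(s_2,s_3,\dots)]$ is thus fading at a rate $cn$, and $Q(\omega_{t+1})\pi_t=e^{-G_{t+1}}\pi_{t+1}$. Since $\mu_t(\theta')$ equals $\mu_{j,t}(\theta')\pi_t$ up to bounded factors, \eqref{eq:forget} follows.
\end{proof}

\subsection{Auxiliary lemmas for fast forgetting}

Assume the hypotheses of Proposition~\ref{P:fast}. By changing finitely many values, we may assume that $\kappa(n)/\sqrt n$ is nondecreasing from the start. We may also replace $\kappa(n)$ by $\min\{\kappa(n),n\}$. The series still diverges, because any $n$ with $\kappa(n)\ge n$ makes the terms from $n$ to $2n$ sum to at least a fixed constant. Thus $c\sqrt n\le\kappa(n)\le n$.

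Fix an agent $j$, and take $y_t$ and $G$ from Definition~\ref{D:forget} with $(\theta,\theta')=(\theta_1,\theta_2)$. Let $\Lambda(g)$ be the mean of $G$ over an i.i.d.\ history in the world $g$. By the ergodic theorem, $t^{-1}\sum_{u\le t}G_u\to\Lambda(g)$ almost surely.

\begin{lemma}\label{L:drift}
\begin{enumerate}[label=\alph*)]
\item If the network learns $\theta_1$ in the world $g$, then $\Lambda(g)>0$. If $\Lambda(g)<0$, the event $y_t\to\infty$ has probability zero.
\item If the network learns $\theta_1$ in some world and $\theta_2$ in the world $g$, then $\Lambda(g)\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) By \eqref{eq:forget}, $y_t/t\to\Lambda(g)$ almost surely on the event $y_t\to\infty$. Both claims follow.

b) Suppose that $\Lambda(g)=3\epsilon>0$. Take $\delta$ and $K$ from Definition~\ref{D:forget}, with $K$ so large that $y_t\ge K$ implies $\mu_{j,t}(\theta_1)\ge1-\delta$. Since $\sum_ne^{-\kappa(n)}<\infty$, the signals up to time $t$ affect $\sum_{u=t+1}^{t+n}G_u$ by a bounded amount. So there is a $K'$ such that, given any signals up to any time $t$, with positive probability
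$$\sum_{u=t+1}^{t+n}G_u\ge2\epsilon n-K'\quad\text{for all }n\ge0 .$$

As $\theta_1$ is learned in some world, some finite string of signals leads to $y_t\ge2K+K'$. This string has positive probability in the world $g$ too. After it, on the event above, \eqref{eq:forget} and induction give $y_{t+n}\ge K+\epsilon n$ for all $n$. This contradicts the learning of $\theta_2$.
\end{proof}

The function $\zeta_i=\log(\ell_i^1/\ell_i^2)$ takes both signs. Choose a positive probability vector $g_i^0$ with $g_i^0\cdot\zeta_i=0$, and a vector $d_i$ with entries summing to zero and $d_i\cdot\zeta_i=1$. For $x\in\mathbb R^N$ put $g_i^x=g_i^0+x_id_i$. Fix $\delta_0>0$ such that these vectors are positive for $\|x\|\le2\delta_0$. In the world $g^x$ the verdict of agent $i$ is $\sgn x_i$. We write $\Lambda(x)$ for $\Lambda(g^x)$.

We use the Denjoy--Carleman theorem \cite[Thm.~1.3.8]{hormander} in the following form. Let $f$ be smooth on an interval, with $|f^{(k)}|\le(C\gamma_k)^k$ for all $k\ge1$, where $\gamma_k$ is nondecreasing and $\sum_k1/\gamma_k=\infty$. If $f$ and all its derivatives vanish at one point, then $f\equiv0$.

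\begin{lemma}\label{L:flat}
$\Lambda$ is smooth near $0$. If its Taylor series at $0$ vanishes, then $\Lambda(x)=0$ for all $\|x\|\le\delta_0$.
\end{lemma}

\begin{proof}
Let $G^{[n]}$ be $G$ with all entries after the $n$-th replaced by the dummy profile. Then $\Lambda=\sum_{n\ge0}P_n$, where $P_0=\E G^{[1]}$ and $P_n=\E[G^{[n+1]}-G^{[n]}]$ are polynomials in $x$.

Let $x$ be complex with $\|\operatorname{Re}x\|\le2\delta_0$. From $|a+\ii b|\le a+b^2/(2a)$ for $a>0$, we get $\sum_s|g_i^x(s)|\le1+C\|\operatorname{Im}x\|^2$. Hence, for $n\ge1$,
\begin{equation}\label{eq:complex}
|P_n(x)|\le C\exp\big(-\kappa(n)+Cn\|\operatorname{Im}x\|^2\big).
\end{equation}
Cauchy's estimates on polydiscs of radius $\delta_0/\sqrt n$ bound each partial derivative of $P_n$ by a constant times $e^{-\kappa(n)}$ times a power of $n$. So $\Lambda$ is smooth for $\|x\|\le\delta_0$.

Fix a real $x$ with $\|x\|\le\delta_0$, and put $f(u)=\Lambda(ux)$ on $[-1,1]$. By \eqref{eq:complex} and Cauchy's estimate with radius $\min\{1,\sqrt{k/n}\}$,
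$$\Big|\frac{d^k}{du^k}P_n(ux)\Big|\le C^k\big(k\max\{k,n\}\big)^{k/2}e^{-\kappa(n)} .$$
Let $n_k$ be the least $n$ with $\kappa(n)\ge k$, so that $n_k\ge k$. We claim that
$$\max\{k,n\}^{k/2}e^{-\kappa(n)/2}\le n_k^{k/2}.$$
This is clear for $n\le n_k$. For $n>n_k$ put $w=\sqrt{n/n_k}$. Then $\kappa(n)\ge kw$, and the claim follows from $we^{-w/2}\le1$. Since $\sum_ne^{-\kappa(n)/2}<\infty$, summing over $n$ gives $|f^{(k)}|\le(C\gamma_k)^k$ with $\gamma_k=\sqrt{kn_k}$.

Finally, $\sqrt{\kappa(n)}\le1+\sum_{k\le\kappa(n)}k^{-1/2}$, and $k\le\kappa(n)$ means $n\ge n_k$. Therefore
$$\sum_n\frac{\sqrt{\kappa(n)}}{n^{3/2}}\le C+\sum_k\frac1{\sqrt k}\sum_{n\ge n_k}\frac1{n^{3/2}}\le C+\sum_k\frac3{\gamma_k}.$$
So $\sum_k1/\gamma_k=\infty$. If the Taylor series of $\Lambda$ vanishes, the Denjoy--Carleman theorem gives $\Lambda(x)=f(1)=0$.
\end{proof}

\subsection{Proof of Proposition \ref{P:fast}}

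\begin{proof}
In b) we may assume that $W$ takes the value $\theta_1$, since constants are parity functions. In both parts the network then learns $\theta_1$ in some world $g^x$ with $\|x\|\le\delta_0$. By Lemmas~\ref{L:drift} and~\ref{L:flat}, the Taylor series of $\Lambda$ at $0$ is not zero. Let $H$ be its lowest nonzero homogeneous part, of degree $q$.

For $\sigma\in\{\pm1\}^N$ put $x_i^\sigma=\sigma_iR^{(q+1)^i}$. Distinct monomials of $H$ give distinct powers of $R$. So for large $R$ one and the same monomial determines the sign of $H(x^\sigma)$ for every $\sigma$. Let $\varepsilon$ be the sign of its coefficient, and let $T$ be the set of variables with odd exponents in it. Since $\Lambda(ux^\sigma)=u^qH(x^\sigma)+o(u^q)$, for small $u>0$ we have
\begin{equation}\label{eq:parity}
\sgn\Lambda(ux^\sigma)=\varepsilon\prod_{i\in T}\sigma_i\quad\text{for all }\sigma .
\end{equation}
The world $g^{ux^\sigma}$ is generic, with verdict profile $\sigma$.

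b) By Lemma~\ref{L:drift}, the left side of \eqref{eq:parity} equals $W(\sigma)$.

a) By Lemma~\ref{L:drift}, the left side is $+1$ at $\sigma=\one$ and $-1$ at $\sigma=-\one$. So $\varepsilon=1$ and $T$ is not empty. Take $k\in T$, and let $\sigma_k$ be the only negative entry of $\sigma$. Then $\Lambda(ux^\sigma)<0$, and Lemma~\ref{L:drift}a) completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{P:slow}}

We first build a fading statistic whose mean detects the sign of a drift.

\begin{lemma}\label{L:stat}
Suppose that \eqref{eq:series} converges. There are a bounded $\kappa$-fading function $B$ on $[-1,1]^{\mathbb N}$ and a function $\phi$, zero on $[-1,0]$ and positive on $(0,1]$, such that $\E B(X_1,X_2,\dots)=\phi(\E X_1)$ for every i.i.d.\ sequence in $[-1,1]$.
\end{lemma}

\begin{proof}
Since $\kappa$ is nondecreasing, the hypothesis is equivalent to $\sum_p\sqrt{\kappa(2^p)/2^p}<\infty$. In particular $\kappa(n)=o(n)$. Put
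$$b_p=\sup_{q\ge p}4^{p-q}\big(1+\kappa(2^{q+3})\big),\qquad\tau_p=\sqrt{2^pb_p}.$$
Then $1\le b_p\le b_{p+1}\le4b_p$. Also
$$\sqrt{b_p/2^p}\le\sum_{q\ge p}2^{(p-q)/2}\sqrt{(1+\kappa(2^{q+3}))/2^q},$$
so $\sum_pb_p/\tau_p=\sum_p\sqrt{b_p/2^p}<\infty$. Fix $p_0$ such that $\tau_p\le2^p$ for $p\ge p_0$. For real $\tau$, let $p(\tau)$ be the least $p\ge p_0$ with $|\tau|\le\tau_p$.

\emph{The function $\phi$.} Take independent uniform random variables: two on $[0,1]$ and, for each $p\ge p_0$, $\lceil2b_{p+1}\rceil$ of them on $[0,2e/\tau_p]$. The lengths of all these intervals have a finite sum. Let $\phi$ be the continuous density of the sum of the variables. It vanishes on $(-\infty,0]$. It is positive on $(0,1]$, because the first two variables sum to a density that is positive on $(0,2)$, and the sum of the others is arbitrarily small with positive probability.

Let $\hat\phi(\tau)=\int\phi(h)e^{-\ii\tau h}dh$. A uniform variable on $[0,a]$ contributes a factor of modulus at most $\min\{1,2/(a|\tau|)\}$. If $p(\tau)>p_0$, each variable in block $p(\tau)-1$ contributes at most $1/e$, so $|\hat\phi(\tau)|\le4\tau^{-2}e^{-2b_{p(\tau)}}$. Hence
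\begin{equation}\label{eq:fourier}
\int|\hat\phi(\tau)|\,e^{2b_{p(\tau)}}\,d\tau<\infty .
\end{equation}

\emph{One frequency.} With $p=p(\tau)$ and $\nu=2^p$, define
$$B_\tau(x)=e^{-\nu}\sum_{k\ge0}\frac1{k!}\prod_{l=1}^k(\nu+\ii\tau x_l).$$
For i.i.d.\ entries with mean $h$ we get $\E B_\tau=e^{\ii\tau h}$. Each factor has modulus at most $w=\sqrt{\nu^2+\tau^2}$. We have $w\le\sqrt2\,\nu$ and $w-\nu\le\tau^2/(2\nu)\le b_p$, so $|B_\tau|\le e^{b_p}$.

Only the terms with $k>n$ depend on entries after the $n$-th. Their total modulus is at most $\Delta=e^{-\nu}\sum_{k>n}w^k/k!$. If $n<8\nu$, then $\kappa(n)\le b_p$, and $\Delta\le e^{b_p}\le e^{2b_p-\kappa(n)}$. If $n\ge8\nu$, then $\Delta\le e^{-n+ew}\le e^{-n/2}\le Ce^{-\kappa(n)}$. In both cases
\begin{equation}\label{eq:tail}
\Delta\le Ce^{2b_{p(\tau)}-\kappa(n)},
\end{equation}
with $C$ independent of $\tau$ and $n$.

\emph{The statistic.} Put $B=\frac1{2\pi}\operatorname{Re}\int\hat\phi(\tau)B_\tau\,d\tau$. By \eqref{eq:fourier} and \eqref{eq:tail}, $B$ is bounded and $\kappa$-fading. Fubini's theorem and Fourier inversion give $\E B=\phi(h)$.
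\end{proof}

\begin{proof}[Proof of Proposition \ref{P:slow}]
The rate $\kappa'(n)=\kappa(M(n+1)+N)$ also makes \eqref{eq:series} converge. Take $B$ from Lemma~\ref{L:stat} for $\kappa'$. Choose $K>0$ so large that all functions $\zeta_i^{ab}=K^{-1}\log(\ell_i^a/\ell_i^b)$ have values in $[-1,1]$. For $a\ne b$ in $\{1,\dots,M\}$, put
$$B_{i,t}^{ab}=B\Big(\big(\zeta_i^{ab}(\omega_{i,\,t-N-b-lM})\big)_{l\ge0}\Big),$$
and define
$$G_t^m=\sum_{W(\theta_{a_1},\dots,\theta_{a_N})=\theta_m}\ \prod_{i=1}^N\ \prod_{b\ne a_i}B_{i,t}^{a_ib},$$
where the sum is over $(a_1,\dots,a_N)$. Every agent uses the update
$$\mu_{j,t}(\theta_m)\propto\mu_{j,t-1}(\theta_m)\exp(G_t^m).$$
All signals used are more than $N$ periods old, so they can have reached every agent.

Suppose that two histories agree in their latest $n$ periods. Then the arguments of $B$ agree in their first $n'=\lfloor(n-1-N)/M\rfloor$ entries, and $\kappa'(n')\ge\kappa(n)$ once $n'\ge1$. Sums and products of bounded $\kappa$-fading functions are $\kappa$-fading. So each $G^m$ is $\kappa$-fading, and the rule forgets at rate $\kappa$, with no error in \eqref{eq:forget}.

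Within each product, different factors use different agents or different residues of time modulo $M$. They are therefore independent. Over an i.i.d.\ history the product has mean
$$\prod_{i=1}^N\prod_{b\ne a_i}\phi\Big(\frac{D(g_i\|\ell_i^b)-D(g_i\|\ell_i^{a_i})}{K}\Big).$$
This is positive if $\theta_{a_i}$ is the verdict of agent $i$ for every $i$, and zero otherwise. In a generic world, $G^m$ thus has positive mean when $\theta_m$ is the value of $W$ at the verdicts, and mean zero for every other $m$. By the ergodic theorem, the network learns that value.
\end{proof}

\end{document}
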